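# Lower Bounds on Universal Models for Goal-Driven Query Answering over Dependencies with Equality

Claude

*Autonomous unpublished manuscript*

## Abstract

A *goal-driven* technique rewrites a set of dependencies, with a fixed query in mind, so that the chase of the result is small. When dependencies can use function variables and derive equalities, the space of possible rewritings is very large. We ask how small a universal model can be made by the best rewriting.

We answer this question for queries that express the unsatisfiability of a constraint satisfaction problem with a finite template, and for rewritings into *Skolemised* second-order dependencies with equality. Either the query is expressible in Datalog, or every such rewriting has universal models of worst-case size $2^{\Omega(n)}$ on instances with $n$ facts. This bound is tight, and it applies to linear equations over every prime field, although these are solvable in polynomial time. We also consider rewritings that keep first-order existential quantifiers, such as arbitrary sets of tuple- and equality-generating dependencies. For these we prove a bound of $2^{\Omega(n^{1/9})}$ for the templates that pp-construct 3-SAT, such as that of 3-colourability. Both bounds are unconditional, and both concern the smallest universal model, so they do not depend on the chase strategy.

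## 1 Introduction

Rule-based systems often answer a query by first extending the data with the consequences of the rules. This extension must be stored, and so its size limits the efficiency of the whole approach. In this paper we study how far that size can be reduced by changing the rules.

### 1.1 Background: Dependencies and the Chase

Tuple-generating dependencies (TGDs) assert that certain tuples exist, and equality-generating dependencies (EGDs) assert that certain values coincide. Second-order dependencies [17] add function variables, and equalities in their heads are needed to compose schema mappings with target constraints [1]. A similar combination of rules, functions, and equality underlies the egglog system [28].

Queries over dependencies can be answered in a *universal model*, which is computed by the *chase*. Chase variants differ in how much redundancy they remove. The core chase [15] returns a smallest universal model whenever a finite one exists.

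### 1.2 Background: Goal-Driven Query Answering

Much of a universal model can be irrelevant to a given query. Extending work by Benedikt et al. [7], Tsamoura and Motik [27] address this problem for second-order dependencies with equality. They Skolemise the first-order existential quantifiers, remove irrelevant rules, and apply a magic sets transformation. The output is a set of rules with function symbols, which is chased with true equality. In their experiments, this often shrinks the chase by orders of magnitude. They also identify the number of auxiliary facts as a main obstacle to further improvement.

### 1.3 The Need for Lower Bounds

These results raise the question of what *any* such transformation can achieve. An answer must allow for arbitrary auxiliary predicates, function symbols, and equalities, and it can assume only that the query answers are preserved.

Without equality, rules whose Skolem chase terminates on all instances express only Datalog queries [24, 25], so inexpressibility results for Datalog suffice. This argument fails once the chase can merge terms or reuse witnesses. TGDs with a terminating restricted chase express all decidable queries that are closed under homomorphisms [10], and they go beyond Datalog even within polynomial time [24]. Moreover, Example 2 shows that equalities alone give finite universal models for every constraint satisfaction problem (CSP) with a finite template.

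Complexity assumptions do not settle the question either. The query may be decidable in polynomial time. Even if it is coNP-complete, small models in which the query is false merely place it in coNP.

### 1.4 Our Contribution

We consider queries that ask whether a CSP with a fixed finite template is unsatisfiable. These include all Boolean atomic queries mediated by $\mathcal{ALC}$ ontologies [8].

First, we prove a dichotomy for Skolemised dependencies, the target language of the transformation in [27]. If such a query is not expressible in Datalog, then its best rewriting has universal models of worst-case size $2^{\Theta(n)}$ (Theorem 5). Thus, for these queries, function variables and equality add no expressive power to Datalog at subexponential cost. The key observation is that one element of a universal model can certify a blowup. If the element is moved by $m$ symmetries that act on disjoint parts of the input, then an input only a constant factor larger produces $2^m$ elements.

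Second, we prove a lower bound that allows first-order existential quantifiers, and thus covers the restricted and the core chase. We show that dependencies with small universal models cannot tell the size of a clique (Theorem 10). This gives the bound $2^{\Omega(n^{1/9})}$ for every template that pp-constructs 3-SAT (Corollary 11). The difficulty here is that the symmetries of the input need not act on the model: they extend to it, but possibly in no consistent way.

The closest earlier work concerns choiceless computation. Blass et al. [9] introduced the method of bounding the supports of constructed objects and then transferring these objects to another input. Dawar et al. [13] showed that, on the structures of Cai et al. [12], an object can have a small orbit and no small support. A recent preprint [26] overcomes this obstacle using a nonabelian group on a grid, and proves that a linear consistency query over $\mathbb Z_3$ is not in choiceless polynomial time with counting. Like our proof, it obtains supports from sparse cochains and then moves a charge around the graph.

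A breadth-first chase of a Skolemised dependency is a choiceless computation, so [26] is relevant to its running time. However, its main theorem is a superpolynomial bound on computations, whereas ours is a tight exponential bound on the final model, which merging can make much smaller than the intermediate results. That theorem also does not address the restricted or the core chase.

### 1.5 Summary of Contributions and Paper Structure

The results of this paper are as follows:

- a dichotomy between linear and $2^{\Theta(n)}$ model size for Skolemised rewritings of CSPs with finite templates; and
- a $2^{\Omega(n^{1/9})}$ lower bound for rewritings that can also use first-order existential quantifiers, provided that the template pp-constructs 3-SAT.

Section 2 fixes the notation and states the known results that we use. Section 3 defines the cost of a rewriting. Sections 4 and 5 present the two lower bounds, and Section 6 discusses what remains open. The longer proofs are given in Appendices A–C.

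## 2 Preliminaries

**Dependencies.** A *dependency* is a sentence $\Sigma=\exists\vec f.(\delta_1\wedge\dots\wedge\delta_j)$, where $\vec f$ are function variables and each *conjunct* $\delta_i$ has the form
$$\forall\vec x.[\varphi(\vec x)\to\exists\vec y.\psi(\vec x,\vec y)].$$
The *body* $\varphi$ and the *head* $\psi$ are conjunctions of relational atoms and equalities $t_1\approx t_2$. All terms have depth at most one, and the relational atoms of $\varphi$ contain no function variables. Each variable of $\vec x$ is an argument of a relational atom of $\varphi$, and each variable of $\vec y$ is an argument of a relational atom of $\psi$.

These are the generalised second-order dependencies of [27], except that we added the condition on $\vec y$, which ensures that every witness is counted in the size of a model. All finite sets of TGDs and EGDs are dependencies. A dependency is *Skolemised* if each $\vec y$ is empty.

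A *base instance* $B$ is a finite set of relational facts over constants that do not occur in $\Sigma$, and $|B|$ is its number of facts. A homomorphism between base instances can map any constant to any constant. The *query predicate* $Q$ is nullary.

**Models.** An *interpretation* $I$ has a domain, a value $c^I$ for each constant of $\Sigma$ and $B$, and a relation for each predicate. The symbol $\approx$ denotes identity, and distinct constants can have the same value. An element is *active* if it is the value of a constant or occurs in a relation. For each function variable $f$, the interpretation also provides a function $f^I$ defined on the tuples of active elements.

By the conditions above, no other function value affects the truth of a conjunct. Hence, we obtain the usual notions of a *model* of $\Sigma$ and $B$, and of entailment $\{\Sigma\}\cup B\models Q$. We discard elements that are neither active nor function values. The *size* of a model is its number of active elements.

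A *homomorphism* between models preserves constants, relations, and function values, so it maps active elements to active elements. A model is *universal* if it has a homomorphism to every model. The result of a terminating chase becomes a universal model once each missing function value is given a fresh element, and this adds no active elements. The same holds for the final chase in [27], which does not enforce functionality of Skolem symbols: for surviving elements $\vec u$, we let $f^I(\vec u)$ be the representative of the null introduced for $f(\vec u)$.

**Initial Models.** A Skolemised dependency is a Horn theory with equality. It therefore has an *initial model* $M(B)$, obtained from the ground terms by imposing exactly the entailed equalities and facts. In a derivation, the variables of a conjunct are always bound to arguments of earlier facts. Induction on derivations thus gives the following property.

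> **(I)** The active elements of $M(B)$ can be enumerated so that each is the value of a constant or has the form $f(\vec u)$ for earlier active elements $\vec u$.

Evaluating terms gives a homomorphism from $M(B)$ to each model, and (I) shows that it is unique. This has two consequences. First, if $I$ is universal, then the composition $M(B)\to I\to M(B)$ is the identity, so $M(B)$ is a universal model of least size. Second, each homomorphism $h:B\to B'$ extends uniquely to a map $\hat h:M(B)\to M(B')$ that preserves relations, function values, and the constants of $\Sigma$. By uniqueness, this extension respects composition and identities.

**Constraint Satisfaction.** A *template* $H$ is a nonempty finite relational structure, and $\mathrm{coCSP}(H)$ is the class of base instances over its schema that have no homomorphism to $H$. The template has *bounded width* if $\mathrm{coCSP}(H)$ is expressible in Datalog [18]. It *pp-constructs* a template $H'$ if $H'$ is homomorphically equivalent to a structure with domain $H^k$, for some $k$, whose relations are definable in $H$ by conjunctive queries with equality [6]. We use the theorem of Barto and Kozik [4] in the following form (see [5, 6]).

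> **(BK)** If $H$ does not have bounded width, then there is a prime $p$ such that $H$ pp-constructs every template with domain $\mathbb Z_p$ whose relations are defined by linear equations.

We call $H$ *hard* if it pp-constructs the template of clauses with at most three literals. The triangle is hard, and the CSP of each template that is not hard is solvable in polynomial time [11, 29].

**Expanders.** Let $\lambda=10^{-4}$. We call a $k$-regular graph on $j$ vertices an *expander* if the second largest eigenvalue of its adjacency matrix is at most $\lambda k$. The Rayleigh quotient then shows that each vertex set $Y$ spans at most $\frac12k|Y|(\lambda+(1-\lambda)|Y|/j)$ edges. In particular:

> **(E1)** $Y$ spans at most $\frac12k|Y|(\lambda+|Y|/j)$ edges.
>
> **(E2)** If $|Y|\le j/2$, then at least $\frac25k|Y|$ edges leave $Y$.

Consider a graph with a distinguished set of triangles; from now on, 'triangle' means a member of this set. The *link* of a vertex $v$ is the graph on the neighbours of $v$ in which $u$ and $w$ are adjacent if $vuw$ is a triangle. The two-dimensional coset complexes of Kaufman and Oppenheim [23], over a sufficiently large fixed field, provide the following (see [20, Sections 4 and 5]).

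> **(KO)** There are constants $d,t,C$ and a sequence of $d$-regular expanders with $N_1<N_2<\cdots$ vertices, where $N_{i+1}\le CN_i$, in which every link is a $t$-regular expander.

**Permutation Groups.** Let $[n]=\{1,\dots,n\}$, and let $\mathrm{Alt}(X)$ be the alternating group on $X$. We use a classical bound [16, Theorem 5.2A] and Babai's Unaffected Stabilizer Theorem [3, Theorem 1.3.1(a)]. The proof of the latter relies on the classification of finite simple groups.

> **(G1)** Let $n\ge10$ and $1\le k\le n/4$. Each subgroup of $\mathrm{Alt}([n])$ of index less than $\binom nk$ contains $\mathrm{Alt}([n]\setminus T)$ for some $T$ with $|T|<k$.
>
> **(G2)** Let $G$ be a permutation group on $\Omega$, and let $\phi$ be a homomorphism of $G$ onto $\mathrm{Alt}(X)$, where $|X|>\max\{8,2+\log_2|\Omega|\}$. Call $u\in\Omega$ *unaffected* if $\phi$ maps its stabiliser onto $\mathrm{Alt}(X)$. Then $\phi$ maps the pointwise stabiliser of the set of all unaffected points onto $\mathrm{Alt}(X)$.

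## 3 The Cost of a Rewriting

In this section we define our measure of cost, give a general upper bound, and show how to transfer lower bounds between queries.

### 3.1 Universal Model Size

**Definition 1.** A dependency $\Sigma$ *defines* a class $\mathcal C$ of base instances over a schema $\mathcal S$ if, for each base instance $B$ over $\mathcal S$, we have $\{\Sigma\}\cup B\models Q$ if and only if $B\in\mathcal C$. We write $\mathrm{sz}(\Sigma,B)$ for the least size of a universal model of $\Sigma$ and $B$, which is $\infty$ if none is finite. Moreover, $\mathrm{sz}_\Sigma(n)$ is the maximum of $\mathrm{sz}(\Sigma,B)$ over all $B$ over $\mathcal S$ with $|B|\le n$.

The dependency $\Sigma$ can use any predicates outside $\mathcal S$. Hence, this definition covers the output of every transformation that preserves the query and does not inspect the data.

**Example 2.** Let $H$ be a template. The following conjuncts search through partial assignments. Here $a$ and $b$ range over $H$, predicate $R$ ranges over the schema of $H$, and $\vec a$ ranges over the tuples of the arity of $R$ that are not in $R^H$.
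$$
\begin{aligned}
&\to W(c)\\
R(\vec x)&\to\textstyle\bigwedge_iD(x_i)\\
W(w)\wedge D(x)&\to \mathit{Add}_a(w,x,f_a(w,x))\wedge W(f_a(w,x))\\
\mathit{Add}_a(w,x,u)&\to f_a(u,x)\approx u\\
\mathit{Add}_a(w,x,u)\wedge \mathit{Add}_b(w,y,v)&\to f_b(u,y)\approx f_a(v,x)\\
R(\vec x)\wedge\textstyle\bigwedge_i\mathit{Add}_{a_i}(w,x_i,w)&\to \mathit{Bad}(w)\\
\textstyle\bigwedge_{a\in H}(\mathit{Add}_a(w,x,u_a)\wedge \mathit{Bad}(u_a))&\to \mathit{Bad}(w)\\
\mathit{Bad}(c)&\to Q
\end{aligned}
$$
The operations $w\mapsto f_a(w,x)$ are idempotent and commute. Thus, each element of $W$ in $M(B)$ is determined by a set of pairs $(x,a)$, where $x$ is a constant of $B$. It follows that $\mathrm{sz}_\Sigma(n)=2^{O(n)}$.

If $B$ has no homomorphism to $H$, then $\mathit{Bad}$ holds for each total assignment. By downward induction, it holds for each partial assignment, so $Q$ is entailed. If $\alpha:B\to H$ is a homomorphism, we interpret $W$ as the family of all sets of pairs, $c$ as the empty set, $f_a$ and $\mathit{Add}_a$ as insertion, and $\mathit{Bad}$ as the family of sets not contained in $\alpha$. This gives a model in which $Q$ is false. Hence, $\Sigma$ defines $\mathrm{coCSP}(H)$.

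### 3.2 Translations between Queries

**Definition 3.** A *translation* from a schema $\mathcal S$ to a disjoint schema $\mathcal S'$ is a Skolemised dependency $\Theta$ without constants of the following form. Its bodies consist of atoms over $\mathcal S$. Its heads consist of equalities and atoms over $\mathcal S'$, all of whose arguments are functional terms.

For $B$ over $\mathcal S$, we obtain the base instance $\Theta(B)$ by instantiating the heads for all matches of the bodies in $B$, identifying terms according to the resulting equalities, and treating each class of terms as a fresh constant.

**Proposition 4.** *Let $\Theta$ be as above, and let $\Sigma$ be a dependency that uses no predicate of $\mathcal S$ and no function variable of $\Theta$. For each $B$ over $\mathcal S$, we have $\{\Theta\wedge\Sigma\}\cup B\models Q$ if and only if $\{\Sigma\}\cup\Theta(B)\models Q$. Moreover,*
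$$\mathrm{sz}(\Theta\wedge\Sigma,B)\le\mathrm{sz}(\Sigma,\Theta(B))+O(|B|).$$

*Proof.* Let $I$ be a model of $\Sigma$ and $\Theta(B)$. We add the constants of $B$ as new elements, together with the facts of $B$. We interpret each term instantiated by $\Theta$ as the value of its class, using one fresh element for each class that occurs in no fact. All other missing function values are given distinct fresh elements. The result $I^+$ is a model of $\Theta\wedge\Sigma$ and $B$ that agrees with $I$ on $Q$, and its only new active elements are the constants of $B$.

Conversely, a model $J$ of $\Theta\wedge\Sigma$ and $B$ becomes a model of $\Sigma$ and $\Theta(B)$ if we interpret each class as the common value of its terms. This proves the first claim. A homomorphism from $I$ to this model extends to a homomorphism $I^+\to J$, so $I^+$ is universal whenever $I$ is. ∎

Suppose that $H$ pp-constructs $H'$ using the power $H^k$. For each relation $R$ of $H'$, we form a conjunct with body $R(\vec x)$ whose head is the conjunctive query defining $R$. In this head, the $j$-th coordinate of $x_i$ is replaced by $f_j(x_i)$, and each quantified variable is replaced by a term $g(\vec x)$ with $g$ fresh. The resulting translation satisfies $|\Theta(B)|=O(|B|)$, and $B$ maps to $H'$ if and only if $\Theta(B)$ maps to $H$.

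## 4 Query Answering over Skolemised Dependencies

We now prove our first main result.

**Theorem 5.** *Let $H$ be a finite template.*

1. *If $H$ has bounded width, then $\mathrm{coCSP}(H)$ is defined by a Skolemised dependency $\Sigma$ with $\mathrm{sz}_\Sigma(n)=O(n)$.*
2. *Otherwise, every Skolemised dependency $\Sigma$ that defines $\mathrm{coCSP}(H)$ satisfies $\mathrm{sz}_\Sigma(n)\ge2^{\Omega(n)}$, and some such dependency satisfies $\mathrm{sz}_\Sigma(n)\le2^{O(n)}$.*

The constant in the lower bound depends on $\Sigma$.

### 4.1 Proof Overview

By (BK), it suffices to consider linear equations. We place a satisfiable system on the edges of a graph from (KO), so that each triangle gives a symmetry of the system. If universal models are small, then no active element is moved by many disjoint triangles (Section 4.2). Expansion then implies that each element depends on few edges (Section 4.4). This allows us to turn the initial model into a model of an unsatisfiable system while keeping $Q$ false (Section 4.5).

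### 4.2 From Symmetries to Large Models

The following lemma rules out elements such as the sum of many unknowns. Such an element has a small orbit, so counting its images under automorphisms gives no information. We therefore use homomorphisms that are not injective.

**Lemma 6.** *Let $\Sigma$ be Skolemised, and let $A$ be a base instance whose facts have arity at most $d$. Let $g_1,\dots,g_m$, with $m\ge1$, be automorphisms of $A$ such that no constant is moved by two of them. If an active element $u$ of $M(A)$ is moved by every $\hat g_i$, then there is a base instance $B$, homomorphically equivalent to $A$, such that $|B|\le2^d|A|$ and $\mathrm{sz}(\Sigma,B)\ge2^m$.*

*Proof.* For $\sigma\in\{0,1\}^m$, let $h_\sigma(c)=(c,\sigma_i)$ if $g_i$ moves $c$, and let $h_\sigma(c)=(c,0)$ if no $g_i$ moves $c$. Let $B=\bigcup_\sigma h_\sigma(A)$. Each fact of $A$ has at most $2^d$ images, so $|B|\le2^d|A|$.

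Define $q_i(c,0)=c$ and $q_i(c,1)=g_i(c)$. Then $q_ih_\sigma$ is the identity if $\sigma_i=0$, and it is $g_i$ if $\sigma_i=1$. Thus, each $q_i$ is a homomorphism from $B$ to $A$. Moreover, $\hat q_i(\hat h_\sigma(u))=u$ holds if and only if $\sigma_i=0$. The active element $\hat h_\sigma(u)$ of $M(B)$ therefore determines $\sigma$. ∎

### 4.3 The Systems of Equations

Fix a prime $p$, and let $d$ be as in (KO). The template $\mathrm{LIN}$ has domain $\mathbb Z_p$ and the relations
$$R_{\vec\epsilon,c}=\{\vec x\in\mathbb Z_p^d\mid\vec\epsilon\cdot\vec x=c\}\qquad\text{for }\vec\epsilon\in\{1,-1\}^d\text{ and }c\in\mathbb Z_p.$$
Until the end of Section 4.4, and in Lemma 9, $\Sigma$ is a Skolemised dependency that defines $\mathrm{coCSP}(\mathrm{LIN})$.

Let $(V,E)$ be a graph from (KO) with $N$ vertices, and orient its edges arbitrarily. Let $\epsilon_{ve}=1$ if the edge $e$ leaves $v$, and let $\epsilon_{ve}=-1$ if it enters $v$. For $\pi\in\mathbb Z_p^E$, define $(\partial\pi)_v=\sum_{e\ni v}\epsilon_{ve}\pi_e$. The unit flow along a path from $v$ to $w$ satisfies $\partial\pi=1_v-1_w$. Let $Z=\ker\partial$ be the group of *circulations*.

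We use the standard instances of [2, 12]. For $b\in\mathbb Z_p^V$, the instance $A_b$ has the constants $\langle e,a\rangle$ with $e\in E$ and $a\in\mathbb Z_p$. For each vertex $v$, with incident edges $e_1,\dots,e_d$ and signs $\vec\epsilon=(\epsilon_{ve_1},\dots,\epsilon_{ve_d})$, and for each $\vec a\in\mathbb Z_p^d$, it contains the fact
$$R_{\vec\epsilon,\;b_v+\vec\epsilon\cdot\vec a}(\langle e_1,a_1\rangle,\dots,\langle e_d,a_d\rangle).\tag{1}$$
The map $\langle e,a\rangle\mapsto a$ is a solution of $A_0$. If $\sum_vb_v\ne0$, then adding the equations with $\vec a=0$ shows that $A_b$ has no solution.

Each $z\in Z$ gives an automorphism $\langle e,a\rangle\mapsto\langle e,a+z_e\rangle$ of $A_0$. Hence, $Z$ acts on $M=M(A_0)$, preserving relations, function values, and the constants of $\Sigma$. We write $zu$ for the image of $u\in M$.

### 4.4 Shrinking Supports

A set $S\subseteq E$ *supports* $u\in M$ if every circulation that vanishes on $S$ fixes $u$. Since $Z$ is abelian, all elements of an orbit have the same supports. We call $S$ *small* if $|S|\le10^{-6}|E|$.

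For an abelian group $\Gamma$, a labelling $\ell:E\to\Gamma$, and an edge $e=vw$, let $\ell(v,w)=\epsilon_{ve}\ell_e$. The labelling is *locally minimal* if, for each vertex $v$, no element of $\Gamma$ occurs among the values $\ell(v,\cdot)$ more often than zero. A triangle $uvw$ is *violated* if $\ell(u,v)+\ell(v,w)+\ell(w,u)\ne0$.

The next lemma is a variant of the isoperimetric inequalities of Kaufman et al. [21] and Kaufman and Mass [22]. Appendix A proves the form that we need.

**Lemma 7.** *If $\ell$ is locally minimal and $S=\{e\mid\ell_e\ne0\}$ is small, then there are at least $|S|/90$ pairwise edge-disjoint violated triangles.*

Together with Lemma 6, this shows that supports cannot keep growing during the chase.

**Lemma 8.** *Let $n=(2p)^dN$. If an active element $u$ of $M$ has a small support, then it has a support of size at most $90\log_2\mathrm{sz}_\Sigma(n)$.*

*Proof.* Let $\Gamma$ be the quotient of $Z$ by the stabiliser of $u$, and let $\kappa:Z\to\Gamma$ be the quotient map. Both groups are vector spaces over $\mathbb Z_p$. We say that $\ell:E\to\Gamma$ *represents* $\kappa$ if $\kappa(z)=\sum_ez_e\ell_e$ for all $z\in Z$.

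Let $S_0$ be a small support of $u$. Then $\kappa$ factors through the restriction map $Z\to\mathbb Z_p^{S_0}$. By extending linearly to all of $\mathbb Z_p^{S_0}$, we obtain a labelling that represents $\kappa$ and vanishes outside $S_0$. Now choose a representing labelling $\ell$ for which $S=\{e\mid\ell_e\ne0\}$ has least size. Then $S$ is small and supports $u$.

For a vertex $v$ and $\gamma\in\Gamma$, subtracting $\gamma$ from all values $\ell(v,\cdot)$ changes $\sum_ez_e\ell_e$ by $-(\partial z)_v\gamma=0$. Thus, the minimality of $S$ implies that $\ell$ is locally minimal.

If $S$ is empty, we are done. Otherwise, Lemma 7 provides $m\ge|S|/90$ edge-disjoint violated triangles. The unit circulations around them move disjoint sets of constants. Each of them moves $u$, since its image under $\kappa$ is nonzero. As $|A_0|=p^dN$, Lemma 6 gives $2^m\le\mathrm{sz}_\Sigma(n)$. ∎

### 4.5 Completing the Proof

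Let $r\ge d$ bound the arities in $\Sigma$ and the number of terms, including subterms, in each conjunct. Fix a vertex $v_0$, and let $b=1_{v_0}$. The instances $A_b$ and $A_0$ differ at one vertex, and shifting the constants along a path moves this difference to any other vertex. If supports are small, the difference can be kept away from all elements in a match of a conjunct. Appendix B uses this idea to prove the following.

**Lemma 9.** *Assume that each active element of $M$ has a support of size at most $s$, where $s\ge1$ and $2r^2s\le10^{-6}|E|$. Then $\Sigma$ and $A_b$ have a model that agrees with $M$ on $Q$.*

*Proof of Theorem 5.* A Datalog program introduces no new elements, which proves the first item. The upper bound in the second item is given by Example 2. By (BK) and Proposition 4, it suffices to prove the lower bound for $H=\mathrm{LIN}$.

Take a graph from (KO), and let $n=(2p)^dN$ and $s=1+90\log_2\mathrm{sz}_\Sigma(n)$. Assume for contradiction that $2r^2s\le10^{-6}|E|$. We show by induction along (I) that each active element of $M$ has a support of size at most $s$. The constants of $\Sigma$ are supported by $\emptyset$, and $\langle e,a\rangle$ is supported by $\{e\}$. An active element $f(\vec u)$ is supported by the union of the supports of $\vec u$. This union has size at most $rs$ and is thus small, so Lemma 8 applies.

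Since $A_0$ has a solution, $Q$ is false in $M$. By Lemma 9, $\Sigma$ and $A_b$ do not entail $Q$, although $A_b$ has no solution. This is a contradiction.

Hence, $s>10^{-6}|E|/(2r^2)$, and so $\log_2\mathrm{sz}_\Sigma(n)=\Omega(n)$ for $n=(2p)^dN_i$. Since $\mathrm{sz}_\Sigma$ is nondecreasing and $N_{i+1}\le CN_i$, the bound holds for all sufficiently large $n$. ∎

The large models in this proof arise on instances that are homomorphically equivalent to $A_0$, and so are satisfiable. Stopping the chase as soon as it derives $Q$ therefore does not avoid the bound.

## 5 Query Answering with First-Order Existential Quantifiers

With first-order existential quantifiers, an initial model need not exist. An automorphism of the input still extends to a smallest universal model, but the extension is not unique, so the argument of Section 4 does not apply. We overcome this problem for inputs whose symmetry group is a large symmetric group.

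Let $K_n=\{\mathit{Edge}(i,j)\mid i,j\in[n],\ i\ne j\}$.

**Theorem 10.** *For each dependency $\Sigma$ that uses the predicate $\mathit{Edge}$, there is a constant $c>0$ such that the following holds for all sufficiently large $n$. Let $P$ be a base instance over the predicates of $\Sigma$ whose constants are not positive integers. If*
$$\{\Sigma\}\cup K_n\cup P\not\models Q\qquad\text{and}\qquad\{\Sigma\}\cup K_m\cup P\models Q\ \text{ for some }m,$$
*then $\mathrm{sz}(\Sigma,K_n\cup P)\ge2^{cn^{1/3}}$.*

The proof is given in Appendix C. Each element of a small model depends on few vertices of the clique, and we assemble a model over $K_m$ from copies of the pieces that lie over small sets of vertices. The copies must agree on their overlaps. We repair each disagreement using spare vertices, which we then discard. This is a finite analogue of higher amalgamation over a model in stable theories (see [14]), with (G2) providing the required independence.

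The instance $P$ can encode the number $n$, for example as a list of $n$ colours. Theorem 10 then applies to every dependency that accepts the graphs with a clique larger than the list, and rejects the graphs colourable from the list. These two cases can be distinguished in polynomial time using the Lovász number [19]. For CSPs, we obtain the following.

**Corollary 11.** *If $H$ is a hard template, then every dependency $\Sigma$ that defines $\mathrm{coCSP}(H)$ satisfies $\mathrm{sz}_\Sigma(n)\ge2^{\Omega(n^{1/9})}$. In particular, this holds for every finite set of TGDs and EGDs that defines non-3-colourability.*

*Proof.* Let $P_k$ describe a list of $k$ colours using the predicates $\mathit{Col}$, $\mathit{First}$, $\mathit{Next}$, and $\mathit{Last}$. Consider the following translation, in which a bracketed clause stands for an atom of the clause template. The term $f(u,i)$ says that $u$ has colour $i$, and $g(u,i)$ says that $u$ has a colour at or before $i$.
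$$
\begin{aligned}
\mathit{Edge}(u,v)\wedge \mathit{First}(i)&\to[\neg g(u,i)\vee f(u,i)]\\
\mathit{Edge}(u,v)\wedge \mathit{Next}(i,j)&\to[\neg g(u,j)\vee g(u,i)\vee f(u,j)]\\
\mathit{Edge}(u,v)\wedge \mathit{Last}(i)&\to[g(u,i)]\\
\mathit{Edge}(u,v)\wedge \mathit{Col}(i)&\to[\neg f(u,i)\vee\neg f(v,i)]
\end{aligned}
$$
The translation of $K_m\cup P_k$ is satisfiable if and only if $m\le k$, and it has $O(k^3)$ facts when $m=k$. We apply Proposition 4 first to the translation given by the pp-construction, and then to the translation above. Theorem 10, applied to the resulting dependency, gives
$$\mathrm{sz}_\Sigma(C'k^3)+O(k^3)\ge2^{ck^{1/3}}$$
for a constant $C'$ and all sufficiently large $k$. The claim follows since $\mathrm{sz}_\Sigma$ is nondecreasing. ∎

## 6 Conclusion

We have shown that, for CSPs with finite templates, a rewriting into Skolemised dependencies with equality can have subexponential universal models only if a Datalog rewriting exists. For hard templates, first-order existential quantifiers and core computation cannot achieve polynomial size either. These bounds are asymptotic and concern the worst case, so they do not conflict with the gains that goal-driven techniques achieve on typical data.

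One case remains open. We do not know whether dependencies with first-order existential quantifiers can express the unsolvability of linear equations over some $\mathbb Z_p$ with universal models of polynomial size. By (BK) and Proposition 4, a negative answer would show that polynomial size characterises bounded width for all dependencies. It would also be interesting to improve the exponent in Corollary 11, and to characterise the queries beyond CSPs that have polynomial universal models.

## A Proof of Lemma 7

Let $\deg_S(v)$ be the number of edges of $S$ at $v$. Call $v$ *heavy* if $\deg_S(v)>d/100$, and *light* otherwise. The set $Y$ of heavy vertices satisfies $|Y|\le200|S|/d$. Since $|S|\le10^{-6}dN/2$, we have $|Y|/N\le\lambda$.

*(Step 1.)* Call a triangle *exceptional* if it has at least two heavy vertices, or if two of its edges are in $S$ and meet at a light vertex.

By (E1), $Y$ spans at most $\lambda d|Y|\le0.02|S|$ edges, and each edge lies in $t$ triangles. For a light vertex $v$, applying (E1) in the link shows that at most $\frac12t\deg_S(v)(\lambda+0.01)$ triangles have two edges of $S$ at $v$. Hence, at most
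$$(0.02+0.0101)\,t|S|\le t|S|/30$$
triangles are exceptional.

*(Step 2.)* We count pairs of the following two kinds:

- a heavy vertex $v$ and a triangle $vuw$ with $\ell(v,u)\ne\ell(v,w)$; and
- an edge of $S$ with two light endpoints and a triangle containing it.

For a heavy vertex $v$, partition its link according to the value of $\ell(v,\cdot)$. By local minimality, each class with a nonzero value has at most $d/2$ members. We apply (E2) to these classes, counting each edge of the link at most twice. This gives at least $t\deg_S(v)/5$ pairs of the first kind at $v$.

Each edge of $S$ without a heavy endpoint gives $t$ pairs of the second kind. Thus, there are at least $t|S|/5$ pairs in total. A triangle with $j$ heavy vertices occurs in at most $j+\binom{3-j}2\le3$ pairs. Hence, at least $t|S|/15$ triangles occur in a pair, and at least $t|S|/30$ of these are not exceptional.

*(Step 3.)* Each such triangle is violated. In a pair of the first kind, $u$ and $w$ are light, and at least one of $vu$ and $vw$ is in $S$. Therefore $uw\notin S$, and the sum around the triangle is $\ell(v,u)-\ell(v,w)\ne0$. In a pair of the second kind, exactly one edge of the triangle is in $S$.

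Finally, we choose violated triangles greedily. Each choice excludes at most $3t$ triangles, including itself, so we obtain at least $|S|/90$ edge-disjoint ones. ∎

## B Proof of Lemma 9

*(Step 1.)* Let $S$ be small. The graph $(V,E\setminus S)$ has a component $C_S$ with more than $N/2$ vertices. Otherwise, applying (E2) to all components would give $2|S|\ge\frac25dN$. Define
$$\Pi_S=\{\pi\in\mathbb Z_p^E\mid\partial\pi=1_{v_0}-1_v\text{ for some }v\in C_S\}.$$
This set is nonempty because $(V,E)$ is connected. If $S\subseteq S'$ and $S'$ is small, then $C_{S'}\subseteq C_S$, and so $\Pi_{S'}\subseteq\Pi_S$. We also have the following property.

> $(\ast)$ For all $\pi,\pi'\in\Pi_S$, there is $z\in Z$ such that $\pi'$ and $\pi+z$ agree on $S$.

Indeed, let $v,v'\in C_S$ be the vertices associated with $\pi$ and $\pi'$. Let $\rho$ be the unit flow along a path from $v$ to $v'$ that avoids $S$, and take $z=\pi'-\pi-\rho$.

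*(Step 2.)* An *$S$-section* is a map $\eta:\Pi_S\to M$ such that $\eta(\pi')=z\eta(\pi)$ whenever $z\in Z$ and $\pi'$ agrees with $\pi+z$ on $S$. Sections have the following properties.

- By $(\ast)$, the values of an $S$-section lie in one orbit, and two $S$-sections that agree at one point are equal.
- If $S'\supseteq S$ is small, then the restriction of an $S$-section to $\Pi_{S'}$ is an $S'$-section.
- If $S$ supports $u$ and $\pi\in\Pi_S$, then some $S$-section maps $\pi$ to $u$. It maps $\pi'$ to $zu$ for $z$ as in $(\ast)$. Two choices of $z$ agree on $S$ and thus give the same value.

For each orbit $O$ of $M$, fix a support $S_O$ of least size. Then $|S_O|\le s$ if $O$ consists of active elements. Every other element is a function value on active elements, so $|S_O|\le rs$ in all cases. All edge sets used below have size at most $2r^2s$ and are thus small.

*(Step 3.)* We define an interpretation $J$. Its domain consists of the $S_O$-sections with values in $O$, for all orbits $O$. For such a section $\xi$, let $S_\xi=S_O$. By Step 2, if $\eta$ is an $S$-section with values in $O$ and $S\cup S_O$ is small, then exactly one element $[\eta]$ of $J$ with values in $O$ agrees with $\eta$ on $\Pi_{S\cup S_O}$.

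- A tuple $(\xi_1,\dots,\xi_j)$ is in $R^J$ if $(\xi_1(\pi),\dots,\xi_j(\pi))\in R^M$ for $\pi\in\Pi_S$, where $S=\bigcup_iS_{\xi_i}$. By $(\ast)$, the choice of $\pi$ does not matter. In particular, $J$ agrees with $M$ on $Q$.
- A constant $c$ of $\Sigma$ is interpreted as the $\emptyset$-section with constant value $c^M$.
- A constant $\langle e,a\rangle$ is interpreted as $[\eta]$ for the $\{e\}$-section $\eta(\pi)=\langle e,a+\pi_e\rangle^M$.
- For active $\xi_1,\dots,\xi_j$, all values of these sections are active in $M$. The map $\eta(\pi)=f^M(\xi_1(\pi),\dots,\xi_j(\pi))$ is an $S$-section for $S=\bigcup_iS_{\xi_i}$, and we let $f^J(\xi_1,\dots,\xi_j)=[\eta]$.

*(Step 4.)* We show that $J$ satisfies $\Sigma$. Consider a conjunct and an assignment that satisfies its body in $J$. All variables are assigned active elements, so all terms of the conjunct have values in $J$. Let $S$ be the union of the sets $S_\xi$ over these values, of which there are at most $r$. Choose $\pi\in\Pi_S$.

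On these values, the map $\xi\mapsto\xi(\pi)$ is injective: two of them that agree at $\pi$ take values in the same orbit, so they are equal by Step 2. By Step 3, the map preserves and reflects all relations, and it respects the constants and the functional terms of the conjunct. Thus, an atom of the conjunct holds in $J$ if and only if it holds in $M$ under the assignment obtained by evaluating at $\pi$. The body therefore holds in $M$. Since $M$ is a model, the head holds in $M$, and hence in $J$.

*(Step 5.)* We show that $J$ satisfies each fact (1) of $A_b$. Let $S$ consist of the edges $e_1,\dots,e_d$ at $v$ and the sets $S_\xi$ for the values of the arguments. Choose $\pi\in\Pi_S$. The vertex $v$ is isolated in $(V,E\setminus S)$, so $v\notin C_S$, and hence $(\partial\pi)_v=b_v$.

At $\pi$, the arguments evaluate to $\langle e_i,a_i'\rangle^M$ with $a_i'=a_i+\pi_{e_i}$. Since $\vec\epsilon\cdot\vec a'=b_v+\vec\epsilon\cdot\vec a$, the resulting fact belongs to $A_0$ and holds in $M$. Thus, (1) holds in $J$. ∎

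## C Proof of Theorem 10

Let $B=K_n\cup P$. We can assume that $\mathrm{sz}(\Sigma,B)$ is finite. Since $K_m\subseteq K_n$ whenever $m\le n$, we have $m>n$.

We view a model as a relational structure by adding a unary relation $D$ for its active elements and a relation for the graph of each function. Let $\Sigma^\flat$ be the finite set of function-free conjuncts stating that

- $D$ contains the constants of $\Sigma$ and all arguments of the original relations;
- each graph is single-valued, and total on tuples from $D$; and
- each conjunct of $\Sigma$ holds, with every functional term replaced by a fresh variable and a graph atom. This variable is universally quantified in the body and existentially quantified in the head.

Each model of $\Sigma$ satisfies $\Sigma^\flat$, and each structure satisfying $\Sigma^\flat$ gives a model of $\Sigma$. Let $r\ge3$ bound the arities in $\Sigma^\flat$ and the number of variables in each of its conjuncts.

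*(Step 1.)* We first find a symmetric model. Among the universal models of least size, let $U$ have the fewest domain elements. Every homomorphism $U\to U$ has an idempotent power. The image of this power is again a model, since witnesses can be mapped into it, and it is universal. By minimality, this power is the identity. Thus, every homomorphism $U\to U$ is bijective.

Let $\sigma\in\mathrm{Alt}([n])$. Reinterpreting each constant $i\in[n]$ as $\sigma(i)^U$ gives another model of $\Sigma$ and $B$. By universality, some map $g_\sigma:U\to U$ sends each $i^U$ to $\sigma(i)^U$ and preserves all relations, function values, and other constants. The composition $g_{\sigma^{-1}}g_\sigma$ is a homomorphism $U\to U$, so $g_\sigma$ is bijective. As $U$ is finite, $g_\sigma$ is an automorphism of the relational structure.

Let $G$ be the group of all pairs $(g_\sigma,\sigma)$ with these properties. It is a permutation group on the disjoint union of $U$ and $[n]$, and it induces $\mathrm{Alt}([n])$ on $[n]$. Let $G_0$ be the normal subgroup that fixes $[n]$ pointwise.

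Let $k=\lceil\log_2(|U|+n)\rceil$ and $L=rk$. We show that $n<4L^3$. This proves the theorem, because $|U|$ is bounded by a polynomial in $\mathrm{sz}(\Sigma,B)$ that depends only on $\Sigma$. Assume for contradiction that $n\ge4L^3$.

*(Step 2.)* We next assign supports. For $u\in U$, the stabiliser of $u$ induces a subgroup of $\mathrm{Alt}([n])$ of index at most $|U|<\binom nk$. By (G1), this subgroup contains $\mathrm{Alt}([n]\setminus T)$ for some $T$ with $|T|<k$.

Such sets $T$ are closed under intersection, because the alternating groups on two overlapping sets of size at least three generate the alternating group on their union. Let the *support* $T(u)$ be the least such set. Then $T(gu)=gT(u)$ for $g\in G$. Moreover, $T(i^U)\subseteq\{i\}$ for $i\in[n]$, and the values of all other constants have empty support.

For $X\subseteq[n]$, let $U[X]=\{u\mid T(u)\subseteq X\}$. If $|X|\le n/2$, then the following properties hold.

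> **(L1)** Every even permutation of $[n]$ that fixes $X$ pointwise is induced by an element of $G$ that fixes $U[X]$ pointwise.
>
> **(L2)** Every $g\in G$ that fixes $X$ pointwise agrees on $U[X]$ with an element of $G_0$.

For (L1), we apply (G2) to the pointwise stabiliser of $X$ in $G$ and its action on $[n]\setminus X$. All elements of $U[X]$ are unaffected. For (L2), we use (L1) to find $h$ that induces the same permutation of $[n]$ as $g$ and fixes $U[X]$ pointwise, and we take $gh^{-1}$.

*(Step 3.)* We now show that automorphisms can be glued at the cost of a few spare vertices.

> $(\lozenge)$ Let $|X|\le n/2$, and let $x_1,\dots,x_j,y_1,\dots,y_j\in X$ be distinct. Let $g_1,\dots,g_j\in G_0$ be such that $g_a$ and $g_{a'}$ agree on $U[X\setminus\{x_a,x_{a'}\}]$ for all $a$ and $a'$. Then some $g\in G_0$ agrees with each $g_a$ on $U[X\setminus\{x_a,y_1,\dots,y_j\}]$.

The proof is by induction on $j$, and the case $j=0$ is trivial. Let $X'=X\setminus\{y_1,\dots,y_{j-1}\}$ and $X''=X'\setminus\{y_j\}$. By the induction hypothesis, some $g'\in G_0$ agrees with $g_a$ on $U[X'\setminus\{x_a\}]$ for each $a<j$. Then $\nu=g'^{-1}g_j$ fixes $U[X'\setminus\{x_a,x_j\}]$ pointwise for each $a<j$.

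By (L1), there is $h\in G$ that maps $x_j$ to $y_j$ and fixes both $X''\setminus\{x_j\}$ and $U[X''\setminus\{x_j\}]$ pointwise. Let
$$g=g'h^{-1}\nu h\in G_0.$$
The set $U[X''\setminus\{x_j\}]$ is preserved by $\nu$ and fixed pointwise by $h$, so $g=g'\nu=g_j$ on this set. For $a<j$, the element $h$ maps $U[X''\setminus\{x_a\}]$ onto $U[X'\setminus\{x_a,x_j\}]$, which $\nu$ fixes pointwise. Hence, $g=g'=g_a$ on $U[X''\setminus\{x_a\}]$. This proves $(\lozenge)$.

*(Step 4.)* We next construct the domain of the new model. Let $W$ be a set of $m$ new vertices, and let $Y\subseteq[n]$. An *atlas of level $j$ over $Y$* consists of the following data.

- A set $\Delta$ in which each element $v$ has a support $T(v)\subseteq Y\cup W$ with $|T(v)\cap W|\le j$. We define $\Delta[X]$ in the same way as $U[X]$.
- For each $S\subseteq W$ with $|S|\le j$, an injection $\iota_S:Y\cup S\to[n]$ that is the identity on $Y$, and a bijection
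$$\chi_S:\Delta[Y\cup S]\to U[\iota_S(Y\cup S)]$$
such that $T(\chi_Sv)=\iota_S(T(v))$ for each $v$.

These maps must be *compatible*: for $S'\subseteq S$, there is $g\in G$ such that $\iota_S$ extends $g\iota_{S'}$ and $\chi_S$ extends $g\chi_{S'}$.

An atlas over $Y$ restricts to an atlas over any $Y'\subseteq Y$ if we delete the elements whose supports meet $Y\setminus Y'$. An atlas of level zero is given by $\Delta=U[Y]$ and the identity maps. We prove the following extension property.

> $(\blacklozenge)$ If there is an atlas of level $j$ over $Y$, where $j(j+1)/2\le|Y|\le n/2-j-1$, then there is an atlas of level $j+1$ over a subset of $Y$ of size $|Y|-j(j+1)/2$.

Fix a chain $Y=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_j$ with $|Y_{i-1}\setminus Y_i|=i$. We treat each set $S=\{w_0,\dots,w_j\}\subseteq W$ of size $j+1$ separately, using the same chain. Choose an injection $\iota:Y\cup S\to[n]$ that is the identity on $Y$, and let $x_a=\iota(w_a)$ and $S_a=S\setminus\{w_a\}$.

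For each $a$, some element of $G$ carries $\iota_{S_a}$ to the restriction of $\iota$. Let $\psi_a$ be the composition of $\chi_{S_a}$ with this element, so that $T(\psi_av)=\iota(T(v))$. We modify $\psi_1,\dots,\psi_j$ in turn by elements of $G_0$ so that, after stage $i$,
$$\psi_a\text{ and }\psi_{a'}\text{ agree on }\Delta[Y_i\cup(S_a\cap S_{a'})]\quad\text{for all }a,a'\le i.\tag{2}$$
This is trivial for $i=0$. At stage $i\ge1$, let $X=Y_{i-1}\cup\iota(S_i)$, and consider $a<i$. By compatibility, both $\psi_a$ and $\psi_i$ extend translates of $\chi_{S_a\cap S_i}$ by elements of $G$, and these two elements act in the same way on the image of $\iota_{S_a\cap S_i}$. By (L2), there is thus $g_a\in G_0$ such that
$$\psi_a=g_a\psi_i\quad\text{on }\Delta[Y_{i-1}\cup(S_a\cap S_i)].$$
The map $\psi_i$ sends this set onto $U[X\setminus\{x_a\}]$. By (2) for stage $i-1$, the elements $g_a$ and $g_{a'}$ agree on $U[X\setminus\{x_a,x_{a'}\}]$.

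We apply $(\lozenge)$ to $g_0,\dots,g_{i-1}$, using $Y_{i-1}\setminus Y_i$ as the spare vertices, and obtain $g\in G_0$. Replacing $\psi_i$ by $g\psi_i$ establishes (2) for stage $i$.

After stage $j$, we restrict to $Y_j$. The support of each existing element of $\Delta[Y_j\cup S]$ omits some $w_a$. By (2), the maps $\psi_a$ therefore combine into one map on $\Delta[Y_j\cup S]$. This map is injective: elements with the same image have the same support, so they lie in the domain of a single $\psi_a$. Its image consists of those $u\in U[\iota(Y_j\cup S)]$ whose support does not contain $\iota(S)$.

For each remaining $u\in U[\iota(Y_j\cup S)]$, we add to $\Delta$ a new element with support $\iota^{-1}(T(u))$, and we map it to $u$. This defines $\chi_S$, and we let $\iota_S$ be the restriction of $\iota$. The new elements lie in the domain of no other map of the atlas. Compatibility holds because each proper subset of $S$ is contained in some $S_a$. This proves $(\blacklozenge)$.

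We start with $|Y|=L^3$ and apply $(\blacklozenge)$ for $j=0,\dots,L-1$. This is possible since $\sum_{j<L}j(j+1)/2\le L^3$ and $L^3+L\le n/2$. By a final restriction, we obtain an atlas of level $L$ over the empty set.

*(Step 5.)* We finally turn $\Delta$ into a model. A tuple $\vec v$ belongs to a relation if $\chi_S(\vec v)$ belongs to that relation in $U$, where $S$ contains the supports of $\vec v$ and $|S|\le L$. Such a set exists because all arities are at most $r$. By compatibility, its choice does not matter. Thus, each $\chi_S$ is an isomorphism between induced substructures, and $Q$ is false in $\Delta$ since it is false in $U$.

We interpret each constant $c$ of $\Sigma$ or $P$ as $\chi_\emptyset^{-1}(c^U)$, and each $w\in W$ as $\chi_{\{w\}}^{-1}(\iota_{\{w\}}(w)^U)$. By compatibility, $\chi_S$ sends the former to $c^U$, and it sends the latter to $\iota_S(w)^U$ when $w\in S$. Hence, $\Delta$ satisfies $P$ and all facts $\mathit{Edge}(w,w')$ for distinct $w,w'\in W$.

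Consider a conjunct of $\Sigma^\flat$ whose body is matched by a tuple $\vec v$. Let $S_0$ be the union of the supports of $\vec v$, and choose $S$ with $S_0\subseteq S\subseteq W$ and $|S|=L$. Then $\chi_S(\vec v)$ matches the body in $U$, so the head has a possibly empty tuple of witnesses $\vec u$ in $U$.

Since $|\vec v|+|\vec u|\le r$, the supports of $\vec u$ contain at most $L-|S_0|$ vertices in total. By (L1), there is $h\in G$ that fixes $U[\iota_S(S_0)]$ pointwise and maps these supports into $\iota_S(S)$. The tuple $h\vec u$ then also witnesses the head for $\chi_S(\vec v)$, and it lies in $U[\iota_S(S)]$. Therefore, $\chi_S^{-1}(h\vec u)$ witnesses the head for $\vec v$ in $\Delta$.

Thus, $\Delta$ satisfies $\Sigma^\flat$. After renaming $W$ to $[m]$, we obtain a model of $\Sigma$ and $K_m\cup P$ in which $Q$ is false. This contradicts the assumption of the theorem, so $n<4L^3$. ∎
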